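# Generative Adversarial Training Learns Symmetric Gaussian Mixtures Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** GAT-GMM is a minimax game, introduced by Farnia, Wang, Das and Jadbabaie, for learning Gaussian mixtures. For a symmetric mixture of two Gaussians with unknown mean and covariance, they showed that the truth is the only stationary point among well-separated generators, provided that the data are also well separated. We remove both separation assumptions and prove that training finds the truth. The only requirement on the mean is that it is not orthogonal to the vector at which the discriminator is regularized, and this requirement is necessary. For whitened data and hyperparameters that do not depend on the mixture, gradient descent ascent converges to the true mean and covariance from almost every initialization in a prescribed bounded set, and its rate is eventually linear. From any nonsingular initialization that beats the best centered Gaussian, we obtain a polynomial iteration bound with no explicit dependence on the dimension. With $n$ samples in dimension $d$, the iterates recover the parameters at rate $\sqrt{d/n}$.

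## 1 Introduction

A generative adversarial network (GAN) [2] is trained by alternating gradient steps of a generator and a discriminator. General minimax theory can show that these steps approach a stationary point, but not that the point describes the data. Gaussian mixture models (GMMs) are the simplest multimodal distributions on which to study this difference.

Farnia, Wang, Das and Jadbabaie [1] designed a game for GMMs, called GAT-GMM, and analyzed it on symmetric mixtures of two Gaussians. Their recovery theorem [1, Theorem 4] says that the truth is the only stationary point in a set of generators that satisfy a signal-to-noise inequality. The data must satisfy the same inequality. The theorem therefore does not cover overlapping components. It also does not show that gradient descent ascent (GDA) enters the set or stays in it.

This paper resolves both issues for the same game. Outside the separated set there are other stationary points. Some have a singular covariance. Others are degenerate saddles, at which the objective decreases only at fourth order. We show that GDA avoids both kinds without noise, restarts or projections. Our results are the following.

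- **Landscape.** At every positive separation, every local minimizer with nonsingular covariance generates the true distribution (Theorem 1).
- **Global convergence.** On whitened data, GDA converges to the truth from almost every initialization in a bounded region, which can be taken arbitrarily large (Theorem 2).
- **Iteration bound.** Below the objective value of the best centered Gaussian, GDA converges in polynomially many steps (Theorem 3).
- **Recovery from samples.** The empirical iterates estimate the mean and the covariance at rate $\sqrt{d/n}$ (Theorem 4).

## 2 Related Work

**Convergence of GAN training:** Global guarantees are known for Gaussian targets [3] and for one-layer generators [4]. Lin, Jin and Jordan [5] prove that two-time-scale GDA reaches stationary points of nonconvex, strongly concave games. Our descent lemma follows their argument.

**Adversarial learning of mixtures:** The closest work is [1]. We take from it the game, the two moments that identify the mixture, and the reduction of stationarity to collinear discriminator vectors. Li et al. [6] study univariate mixtures with known variance. Alon, Globerson and Wiesel [7] show that maximum mean discrepancy has a benign landscape for symmetric mixtures with known covariance. Diamandis et al. [8] adapt the construction of [1] to mixed linear regression.

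**Other algorithms for GMMs:** When the covariance is known, expectation-maximization (EM) converges globally without separation for symmetric two-component mixtures [9, 10, 11] and for univariate mixtures with free weights [12]. The analysis of EM with unknown covariance in [13] assumes separation and a good initialization. The works [14, 15] handle unknown covariance by searching for a clustering direction.

Polynomial learnability without separation is known through moment methods [16], and Bui [17] gives minimax rates for an unknown shared covariance. Our contribution concerns the training dynamics. We know of no earlier global convergence theorem for adversarial training of a mixture in which both the mean and a full covariance matrix are learned.

**Tools:** The usual saddle avoidance theorem [18] requires negative curvature, which our degenerate saddles lack. Achour, Hryniewicz and Westdickenberg [19] treat classes of non-strict saddles by blow-up. We use center manifold reduction [22] together with an expanding measure, in the spirit of Rantzer's density functions [20]. We use the Łojasiewicz inequality as in [21]. The use of $\log\cosh$ to detect non-Gaussian directions is familiar from independent component analysis [24].

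## 3 Preliminaries

### 3.1 Symmetric Gaussian Mixtures

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The data are
$$X\sim\tfrac12\mathcal N(\mu_*,\Sigma_*)+\tfrac12\mathcal N(-\mu_*,\Sigma_*)$$
in $\mathbb R^d$, with $\mu_*\neq0$ and $\Sigma_*\succ0$. Put $S_*=\mathbb E XX^T$.

The generator has parameter $\theta=[\mu,\Lambda]\in\mathbb R^{d\times(d+1)}$. It outputs $G_\theta=\pm(\mu+\Lambda Z)$, where $Z\sim\mathcal N(0,I)$ and the sign is uniform and independent of $Z$. Its component covariance is $\Sigma=\Lambda\Lambda^T$, and its second moment is $S=\theta\theta^T=\Sigma+\mu\mu^T$.

### 3.2 The GAT-GMM Game

The discriminator has parameter $\omega=(A,b_+,b_-)$, with $A$ symmetric:
$$D_\omega(x)=\tfrac12x^TAx+\log\cosh(b_+^Tx)-\log\cosh(b_-^Tx).\tag{1}$$
Fix $\lambda>0$ and an *anchor* $a=ru$, where $r>0$ and $|u|=1$. Let $\omega_a=(0,a,a)$ and $|\omega|^2=|A|^2+2|b_+|^2+2|b_-|^2$. The game is
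$$f(\theta,\omega)=\mathbb E D_\omega(X)-\mathbb E D_\omega(G_\theta)-\tfrac\lambda2|\omega-\omega_a|^2,\qquad \mathcal L(\theta)=\max_\omega f(\theta,\omega).\tag{2}$$
With gradients taken in these norms, alternating GDA is
$$\theta_{t+1}=\theta_t-\alpha\nabla_\theta f(\theta_t,\omega_t),\qquad \omega_{t+1}=\omega_t+\tfrac1{2\lambda}\nabla_\omega f(\theta_{t+1},\omega_t).\tag{3}$$

This is the symmetric game of [1], where the anchor is called $\mathbf d$ and there are four vectors $\mathbf b_i$. Our vectors are $b_+=(\mathbf b_1-\mathbf b_2)/2$ and $b_-=(\mathbf b_3-\mathbf b_4)/2$. Since $X$ and $G_\theta$ are centered, the sums $\mathbf b_1+\mathbf b_2$ and $\mathbf b_3+\mathbf b_4$ enter only the penalty. They are halved at every step and affect nothing else.

## 4 The Landscape Without Separation

The results of [1] require
$$2b^T\Sigma b+\sqrt{b^T\Sigma b}\le|b^T\mu|\tag{4}$$
for the truth and for every feasible generator, at every $b$ in a ball around $a$. We replace this by a single nondegeneracy assumption.

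**Theorem 1.** *Suppose that $a^T\mu_*\ne0$.*

1. *For every $\lambda>0$ we have $\mathcal L(\theta)\ge0$, with equality if and only if $G_\theta$ has the law of $X$.*
2. *Suppose that $\Sigma\succ0$, $\max(\|S\|,\|S_*\|)\le\lambda$ and $\nabla\mathcal L(\theta)=0$. If $G_\theta$ does not have the law of $X$, then the optimal discriminator satisfies $b_+^T\mu=b_-^T\mu=0$, and $\theta$ is not a local minimizer.*

*Proof.* See Appendix A.1.

The ball used in [1] contains the optimal $b_\pm$, so (4) rules out $b_\pm^T\mu=0$. Theorem 1 thus implies Theorems 3 and 4 of [1], the latter under the full-rank assumption made in its proof. It also replaces their trace bound on $\lambda$ by an operator-norm bound.

**Remark 1.** The assumption on the anchor is necessary. If $a^T\mu_*=0$ and $\lambda\ge\|S_*\|$, then (7) and (8) below show that $\mathcal N(0,S_*)$ also has objective zero. Moreover, some suboptimal stationary point always exists, because the best generator with $\mu=0$ is stationary by symmetry.

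## 5 Global Convergence of Gradient Descent Ascent

We study the dynamics under the following normalization, in which $\lambda_0$ is a sufficiently large absolute constant.

**Condition 1.** $S_*=I$, $\lambda\ge\lambda_0$ and $0<r\le1/\lambda$.

This condition does not restrict the mixture. Whitening uses only the observable matrix $\mathbb EXX^T$, and the learner chooses $\lambda$ and $r$. From now on, $c$ and $C$ denote positive constants that depend only on $\lambda$ and $r$. Our main result is the following.

**Theorem 2.** *Assume Condition 1, $a^T\mu_*\neq0$ and $0<\alpha\le c$. For Lebesgue-almost every initialization in*
$$\mathcal I=\{(\theta,\omega):\ |S-I|<\lambda/4,\ |A|<1,\ |b_\pm|<2r\},$$
*the iterates (3) converge, $\mu_t$ tends to $\mu_*$ or to $-\mu_*$, and $\Sigma_t\to\Sigma_*$. After finitely many steps the convergence is linear.*

*Proof.* See Appendix A.3.

Any bounded set of generators is covered once $\lambda$ is large. Theorem 2 does not bound the time spent near degenerate saddles. The next theorem gives a bound as soon as the objective is below
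$$\mathcal L_\flat=\min_\Lambda\mathcal L([0,\Lambda]),$$
the value of the best centered Gaussian. One initialization with this property is
$$\mu_0=\frac{|p|^{1/4}}4\Big(u+\frac p{|p|}\Big),\qquad \Lambda_0=(I-\mu_0\mu_0^T)^{1/2},\tag{5}$$
where $p=\frac3{2r^3}\big(\mathbb E[X\tanh(a^TX)]-\mathbb E[Z\tanh(a^TZ)]\big)$.

**Theorem 3.** *Assume Condition 1 and $\rho_*=|u^T\mu_*|>0$. Let $\omega_0=\omega_a$, and let $\theta_0$ be any generator with $\Sigma_0\succ0$ and $g=\mathcal L_\flat-\mathcal L(\theta_0)>0$. If $0<\alpha\le cg/\mathcal L_\flat$, then for all $t\ge1$,*
$$\mathcal L(\theta_t)\le\frac Cg\Big(\frac1{\sqrt{\alpha t}}+\frac{\log(1+\mu_0^T\Sigma_0^{-1}\mu_0)}{\alpha t}\Big),$$
$$\min_\pm|\mu_t\mp\mu_*|+|\Sigma_t-\Sigma_*|\le C\rho_*^{-4}\sqrt{\mathcal L(\theta_t)}.$$
*The initialization (5) satisfies $g\ge\mathcal L_\flat/400\ge c\rho_*^8$ and $\mu_0^T\Sigma_0^{-1}\mu_0\le1$.*

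*Proof.* See Appendix A.4.

These bounds do not involve the smallest eigenvalue of $\Sigma_*$. For a uniformly random direction $u$, the quantity $\rho_*$ is typically of order $|\mu_*|/\sqrt d$. The iteration count from (5) is then polynomial in $d$, $1/|\mu_*|$ and the inverse accuracy.

## 6 Parameter Recovery from Samples

Let $X_1,\dots,X_n$ be independent copies of $X$, with $S_*$ arbitrary, and let $\widehat S=\frac1n\sum_iX_iX_i^T$. Fix a vector $u_0\ne0$, and choose $\lambda$ and $r$ as in Condition 1.

Run (3) on the empirical distribution of the points $\widehat S^{-1/2}X_i$. Use the anchor direction $u\propto\widehat S^{1/2}u_0$, the initialization (5) with $\omega_0=\omega_a$, and a small constant step $\alpha=c$. Report $\widehat\mu_t=\widehat S^{1/2}\mu_t$ and $\widehat\Sigma_t=\widehat S^{1/2}\Sigma_t\widehat S^{1/2}$.

**Theorem 4.** *Let $\beta\in(0,1)$, and put*
$$\rho=\frac{|u_0^T\mu_*|}{\sqrt{u_0^TS_*u_0}},\qquad \epsilon_n=\sqrt{\frac{d+\log(2/\beta)}n}.$$
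*If $\epsilon_n\le c\rho^4$, then with probability at least $1-\beta$, for all $t\ge C\rho^{-16}\epsilon_n^{-4}$,*
$$\min_\pm|S_*^{-1/2}(\widehat\mu_t\mp\mu_*)|+\|S_*^{-1/2}(\widehat\Sigma_t-\Sigma_*)S_*^{-1/2}\|\le C\,\frac{|S_*^{-1/2}\mu_*|}{\rho^4}\,\epsilon_n .$$

*Proof.* See Appendix A.5.

Theorem 5 of [1] controls the empirical objective and its gradient, whereas Theorem 4 controls the parameters that the algorithm returns. It applies when $\rho$ is at least of order $(d/n)^{1/8}$. This is the scale of the minimax risk for two components with unknown covariance [17], although a poorly aligned anchor loses powers of $d$.

All our results assume exact generator expectations, which are one-dimensional Gaussian integrals. We have not optimized the iteration bounds, and we make no claim for more than two components.

## Appendix A: Proofs

Constants in $O(\cdot)$ are absolute, except in local expansions at a fixed stationary point.

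### A.1 Proof of Theorem 1

We begin with three lemmas. For $s\ge m^2$ and $Y\sim\mathcal N(m,s-m^2)$, define
$$F(m,s)=\mathbb E\log\cosh Y,\qquad H(m,s)=\mathbb E[Y\tanh Y],\qquad \tau(m,s)=\mathbb E\tanh'(Y)\in(0,1].$$

**Lemma 1.**

*(a) We have $\partial_sF=\tau/2$ and $\partial_mF=m^3\gamma(m,s)$, where $\gamma$ is smooth, even in $m$, and $\gamma(0,0)=2/3$. The functions $\gamma$, $\partial_s\gamma$ and $\partial_s\tau$ are bounded, $\partial_m\gamma=O(|m|)$, and $\partial_m\tau=O(|m|^3)$.*

*(b) For fixed $s$, $H$ is strictly increasing in $|m|$. The function $H(0,s)=s\tau(0,s)$ is increasing in $s$.*

*(c) The function $\kappa\mapsto\kappa^4\gamma(\kappa m,\kappa^2s)$ is positive and strictly increasing on $(0,\infty)$.*

*Proof.* Let $\phi$ be smooth and even with bounded derivatives, and let $\phi_\sigma$ be its convolution with $\mathcal N(0,\sigma)$. With $\sigma=s-m^2$, the heat equation gives $\partial_s\mathbb E\phi(Y)=\phi_\sigma''(m)/2$ and
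$$\partial_m\mathbb E\phi(Y)=\phi_\sigma'(m)-m\phi_\sigma''(m)=-m^3\int_0^1\frac{1-t^2}2\,\phi_\sigma^{(4)}(tm)\,dt.\tag{6}$$
Take $\phi=\log\cosh$, for which $\phi^{(4)}(0)=-2$. Part (a) follows by differentiating the integral, using that $\phi_\sigma^{(5)}$ is odd and that $\partial_m\tau=2m^3\partial_s\gamma$.

Now take $\phi(y)=y\tanh y$. By (6), $\partial_mH=m^3\gamma_H$ with $\gamma_H$ continuous. With $z_j=(j-\frac12)^2\pi^2$, the partial fraction expansion of $\tanh$ gives
$$\phi(y)=\sum_{j\ge1}\frac{2y^2}{y^2+z_j}=\int_0^\infty(1-e^{-ty^2})\varpi(t)\,dt,\qquad\varpi(t)=2\sum_jz_je^{-tz_j}>0.$$
Hence $\phi_\sigma(m)=\psi(m^2)$, where
$$\psi(z)=\int_0^\infty\Big(1-\frac{e^{-tz/(1+2t\sigma)}}{\sqrt{1+2t\sigma}}\Big)\varpi(t)\,dt .$$
The function $-\psi''$ is positive and decreasing on $(0,\infty)$. By (6), $\gamma_H=-4\psi''(m^2)>0$ for $m\ne0$. Letting $m\to0$ at fixed $\sigma$ shows that $\gamma_H>0$ at $m=0$ too. This proves the first claim of (b). The second follows from Stein's identity and the monotonicity of $\phi$ in $|y|$.

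Finally, differentiate $\partial_\kappa F(\kappa m,\kappa^2s)=H(\kappa m,\kappa^2s)/\kappa$ in $m$ and divide by $m^3$. This gives
$$\partial_\kappa\big[\kappa^4\gamma(\kappa m,\kappa^2s)\big]=\kappa^3\gamma_H(\kappa m,\kappa^2s)>0.$$
The identity extends to $m=0$ by continuity, and it proves (c). ∎

Put $T_X(b)=\mathbb E[X\tanh(b^TX)]$, define $T_\theta$ in the same way for $G_\theta$, and let $q(b)=T_X(b)-T_\theta(b)$. Differentiating $F(b^T\mu,b^TSb)$ in $b$ gives
$$T_\theta(b)=m^3\gamma(m,s)\mu+\tau(m,s)Sb,\qquad b^TT_\theta(b)=H(m,s),\tag{7}$$
where $(m,s)=(b^T\mu,b^TSb)$. Write $x_\pm=b_\pm^T\mu$ and $s_\pm=b_\pm^TSb_\pm$, and let $\gamma_\pm,\tau_\pm$ be the values of $\gamma,\tau$ at $(x_\pm,s_\pm)$.

**Lemma 2.** *Let $X$ be any random vector with second moment $S_*$, and suppose that $\|S\|,\|S_*\|\le\lambda$. The Hessian of $f(\theta,\cdot)$ has spectrum in $[-3\lambda/2,-\lambda/2]$. The maximizer $\omega^*(\theta)$ is characterized by*
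$$A=\frac{S_*-S}{2\lambda},\qquad b_\pm=a\pm\frac{q(b_\pm)}{2\lambda},\tag{8}$$
*and it satisfies $|b_\pm|\le2r$ and $a^Tb_\pm>0$. At every $\omega$,*
$$\nabla_\theta f=N\theta-[v,0],\qquad N=-A-\tau_+b_+b_+^T+\tau_-b_-b_-^T,\qquad v=\gamma_+x_+^3b_+-\gamma_-x_-^3b_- .\tag{9}$$
*Moreover, $\nabla\mathcal L(\theta)=\nabla_\theta f(\theta,\omega^*(\theta))$ and $\mathcal L(\theta)\ge|S-S_*|^2/(8\lambda)$.*

*Proof.* We have $0\preceq\nabla T_X\preceq S_*$ and $0\preceq\nabla T_\theta\preceq S$. Thus $q$ is $\max(\|S\|,\|S_*\|)$-Lipschitz, which gives the Hessian bound. Equation (8) is the first-order condition. Since $q(0)=0$, it implies $|b_\pm-a|\le|b_\pm|/2$, and both claims about $b_\pm$ follow.

As a function of $(\mu,S)$, $f$ has partial derivatives $-v$ and $N/2$, which gives (9). The formula for $\nabla\mathcal L$ follows from the implicit function theorem. For the lower bound, set $b_\pm=a$ and maximize over $A$. ∎

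Unless stated otherwise, $b_\pm$, $N$ and $v$ are evaluated at $\omega^*(\theta)$. Call $\theta$ *flat* if $S\succ0$, $N=0$ and $x_+=x_-=0$.

Let $f_0(S,\omega)$ be the value of $f$ for the generator $\mathcal N(0,S)$, and let $\Gamma(S)=\max_\omega f_0(S,\omega)$. With $R(m,s)=F(m,s)-F(0,s)$,
$$f(\theta,\omega)=f_0(S,\omega)-R(x_+,s_+)+R(x_-,s_-).\tag{10}$$
By Lemma 1, $R=\frac14\gamma(0,s)m^4+O(m^6)$, $\partial_mR=O(|m|^3)$ and $\partial_sR=O(m^4)$.

**Lemma 3.** *Suppose that $a^T\mu_*\ne0$.*

*(a) If $\mathcal L(\theta)=0$, then $\mu=\pm\mu_*$ and $\Sigma=\Sigma_*$.*

*Suppose also that $\|S\|,\|S_*\|\le\lambda$.*

*(b) If $S\succ0$, $N=0$ and $v=0$, then $\mathcal L(\theta)=0$ or $\theta$ is flat.*

*(c) Let $\theta$ be flat and $V=\operatorname{span}(b_+,b_-)$. In suitable linear coordinates on $V$, the form*
$$U(h)=\tfrac14\gamma_-(b_-^Th)^4-\tfrac14\gamma_+(b_+^Th)^4$$
*equals $y^4-x^4$ if $\dim V=2$, and $-x^4$ if $\dim V=1$.*

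*Proof.* (a) Since $f(\theta,\omega_a)=0$, the point $\omega_a$ is a maximizer. Therefore $S=S_*$ and $T_\theta(a)=T_X(a)$. By (7) and Lemma 1(b), $|a^T\mu|=|a^T\mu_*|$. After changing the sign of $\mu$ if necessary, $a^T\mu=a^T\mu_*=m\ne0$. Now (7) gives $m^3\gamma\cdot(\mu-\mu_*)=0$, and $\gamma>0$ by Lemma 1(c).

(b) Suppose that $\theta$ is not flat. Then $v=0$ forces both $x_\pm$ to be nonzero and $b_-=\kappa b_+$, where $\kappa>0$ because $a^Tb_\pm>0$. The equation $v=0$ becomes $\gamma(x_+,s_+)=\kappa^4\gamma(\kappa x_+,\kappa^2s_+)$, so $\kappa=1$ by Lemma 1(c). Then $N=0$ gives $A=0$. The optimal discriminator is the zero function, and hence $\mathcal L(\theta)=0$.

(c) The case $\dim V=2$ is immediate. Otherwise $b_-=\kappa b_+$ with $\kappa>0$, and by Lemma 1(c) it suffices to show that $\kappa<1$. Suppose that $\kappa\ge1$. From $N=0$ and Lemma 1(b),
$$A=\frac{H(0,\kappa^2s_+)-H(0,s_+)}{s_+}\,b_+b_+^T\succeq0.$$
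Thus $S_*\succeq S$, and
$$b_\pm^Tq(b_\pm)=H(b_\pm^T\mu_*,b_\pm^TS_*b_\pm)-H(0,s_\pm)\ge0.$$
By (8), $|b_+|^2\ge a^Tb_+$ and $|b_-|^2\le a^Tb_-$. These inequalities imply $\kappa\le1$. So $\kappa=1$, and $\mathcal L(\theta)=0$ as in (b). But then $b_+=a$, and (a) gives $x_+\neq0$, which contradicts flatness. ∎

We now prove the theorem. We have $\mathcal L\ge f(\cdot,\omega_a)=0$, and at the truth $f$ is minus the penalty. Together with Lemma 3(a), this proves part 1.

In part 2, $\Lambda$ is invertible, so (9) gives $N=0$ and $v=0$. By Lemma 3(b), $\theta$ is flat. For small $h\in V$ there is a nearby generator with mean $\mu+h$ and the same $S$. By (10), its value against the discriminator $\omega^*(\theta)$ is $\mathcal L(\theta)+U(h)+O(|h|^6)$, and its $\omega$-gradient there is $O(|h|^3)$. By strong concavity, its objective is also $\mathcal L(\theta)+U(h)+O(|h|^6)$. Since $U$ takes negative values, $\theta$ is not a local minimizer. ∎

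### A.2 Estimates Under Condition 1

Assume Condition 1 and put $\delta=1/\lambda$, so that $r\le\delta$. To cover empirical distributions, we allow $X$ in this subsection to be any random vector with $\mathbb EXX^T=I$. We assume that, for some $|\mu_*|\le1$ and $\varepsilon\ge0$,
$$|T_X(a)-T_*(a)|\le r\varepsilon,$$
where $T_*$ is the map (7) with parameters $(\mu,S)=(\mu_*,I)$. The population case is $\varepsilon=0$.

Define $k(\mu)=(u^T\mu)^3\mu$, and abbreviate
$$k=k(\mu),\quad k_*=k(\mu_*),\quad\Delta=|k_*-k|,\quad q=q(a),\quad w=b_+-b_-,\quad\mathcal G=|\nabla\mathcal L(\theta)|.$$

**Lemma 4.** *If $|S-I|\le1/2$, then*
$$b_\pm=a+O(\delta r),\qquad\lambda w=q+O(\delta|q|),\tag{11}$$
$$2\lambda\mathcal L=\tfrac14|S-I|^2+(1+O(\delta))|q|^2,\tag{12}$$
$$q=\tfrac23r^3(k_*-k)+O(r|S-I|+r^5\Delta+r\varepsilon).\tag{13}$$
*Consequently, with $\rho_*=|u^T\mu_*|$,*
$$|S-I|+\Delta\le C(\sqrt{\mathcal L}+\varepsilon),\qquad\rho_*^4\min_\pm|\mu\mp\mu_*|\le(\rho_*+|\mu|)\Delta.\tag{14}$$

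*Proof.* The map $q(\cdot)$ is $\frac32$-Lipschitz and vanishes at zero. So (8) gives $|b_\pm-a|=O(\delta|q|)$ with $|q|=O(r)$, and (11) follows.

Write $b_\pm=a+h_\pm$. Each of the two vectors contributes $\pm q^Th_\pm-(\lambda+O(1))|h_\pm|^2$ to $f$. Maximizing these terms and the quadratic in $A$ gives (12).

Let $\rho=|u^T\mu|$. By (7), $T_\theta(a)=r^3\gamma k+\tau Sa$, with coefficients evaluated at $(r\rho,a^TSa)$. Let $\gamma_*,\tau_*$ be their values at $(r\rho_*,r^2)$. Since $|\rho^4-\rho_*^4|=|u^T(k-k_*)|\le\Delta$, Lemma 1(a) gives $\gamma=\frac23+O(r^2)$ and
$$|\tau-\tau_*|=O(r^4\Delta+r^2|S-I|),\qquad|\gamma-\gamma_*|=O(r^2|\rho^2-\rho_*^2|+r^2|S-I|).$$
Also $|k_*|\le\rho_*^2$, so $|k_*|\,|\rho^2-\rho_*^2|\le\Delta$. Writing $\gamma_*k_*-\gamma k=\gamma(k_*-k)+(\gamma_*-\gamma)k_*$ proves (13).

The first bound in (14) follows from (12) and (13). For the second, choose signs so that $u^T\mu$ and $u^T\mu_*$ are nonnegative. Then
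$$\rho_*^3(\mu-\mu_*)=k-k_*+(\rho_*^3-\rho^3)\mu,\qquad\rho_*|\rho^3-\rho_*^3|\le|\rho^4-\rho_*^4|\le\Delta.\qquad∎$$

For fixed $S\succ0$, the mean ranges over the ellipsoid $\mu^TS^{-1}\mu\le1$, whose boundary corresponds to singular $\Sigma$. Part (c) of the next lemma says that if training stalls with $v\neq0$, then $v$ points into this ellipsoid.

**Lemma 5.** *Suppose that $|S-I|\le1/2$.*

*(a) $\sqrt{\mathcal L}\le C(|w|+\mathcal G)$ and $(1-\mu^TS^{-1}\mu)|v|=O(\mathcal G)$.*

*(b) $|v|\ge c(\mathcal L_\flat-\mathcal L)|w|$.*

*(c) If $\mathcal L>0$, $\mathcal L\ge\varepsilon^2$ and $\mathcal G\le\sqrt{\mathcal L}\,|v|$, then $v^TS^{-1}\mu\le-|v|/2$.*

*Proof.* (a) By (9), $N\mu=v+O(\mathcal G)$ and $(\nabla\mathcal L)\theta^T=NS-v\mu^T$. Hence $N=v\mu^TS^{-1}+O(\mathcal G)$. Apply this matrix and its transpose to $\mu$. Since $N$ is symmetric, we get
$$(1-\mu^TS^{-1}\mu)v=O(\mathcal G),\qquad v=(v^T\mu)S^{-1}\mu+O(\mathcal G).\tag{15}$$
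Lemma 1(a) gives $|v|=O(r^3|w|)$ and $|N+A|=O(r|w|)$. Therefore
$$|S-I|=2\lambda|A|=O(\lambda r|w|+\lambda\mathcal G).\tag{16}$$
Together with (11) and (12), this proves (a).

(b) Put $\tilde b_\pm=(3\gamma_\pm/2)^{1/4}b_\pm$ and $\tilde w=\tilde b_+-\tilde b_-$. Since $\gamma_\pm=\frac23+O(r^2)$ and $|\gamma_+-\gamma_-|=O(r|w|)$, we have
$$\tilde b_\pm=a+O(\delta r),\qquad\tilde w=w+O(\delta|w|).$$
With $x=\tilde b_+^T\mu$ and $y=\tilde b_-^T\mu$,
$$\tfrac32v=x^3\tilde b_+-y^3\tilde b_-=x^3\tilde w+(x^3-y^3)\tilde b_-,\qquad\tfrac32\mu^Tv=x^4-y^4.\tag{17}$$
Suppose that $|x|\ge|y|$; the other case is symmetric. If $xy\ge0$, then $|x|\,|x^3-y^3|\le x^4-y^4$, and (17) gives $x^4|\tilde w|=O(r|v|)$. If $xy<0$, then $\frac32|u^Tv|\ge r|x|^3/2$. Since $|x|\,|\tilde w|=O(r^2)$, the same bound holds.

By (10), $f_0(S,\omega^*)=\mathcal L+O(x^4)$ and $\nabla_\omega f_0(S,\omega^*)=O(|x|^3)$. Strong concavity gives $\mathcal L_\flat\le\Gamma(S)\le\mathcal L+O(x^4)$. Combining this with the bound on $x^4|\tilde w|$ proves (b).

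(c) We may assume that $v\ne0$. The hypothesis gives $\mathcal G=O(r^3|w|)$, so $|S-I|=O(r|q|)$ by (16) and (11). By (12), $\varepsilon\le\sqrt{\mathcal L}=O(|q|)$, and in particular $q\ne0$. Now (13) yields
$$q=\tfrac23r^3\big(k_*-k+O(\delta\Delta)\big),\qquad0<\Delta=O(1).\tag{18}$$
It follows that $|S-I|$ and $\mathcal G/|v|$ are both $O(\delta\Delta)$. With $\bar\mu=\mu/|\mu|$, equation (15) gives
$$|\mu|=1+O(\delta\Delta),\qquad v/|v|=\pm\bar\mu+O(\delta).$$
The minus sign gives the claim. We show that the plus sign is impossible.

With the plus sign, (17) gives $|x|>|y|$ and $\frac32v=(x^4-y^4)(\bar\mu+O(\delta))$. Consider
$$\chi(x,y)=\frac{x^4-y^4}{x^3-y^3}=\frac{(x+y)(x^2+y^2)}{x^2+xy+y^2}.$$
The last expression is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. It equals $4x/3$ on the diagonal.

Let $\bar\rho=u^T\bar\mu$. Both $x/r$ and $y/r$ equal $\bar\rho+O(\delta)$. Dividing the first identity in (17) by $r(x^3-y^3)$ therefore gives
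$$\frac{x^3}{r(x^3-y^3)}\,\tilde w=\mathsf n+O(\delta),\qquad\mathsf n=\tfrac43\bar\rho\,\bar\mu-u.$$
The scalar on the left is positive, and $|\mathsf n|^2=1-\frac89\bar\rho^2\ge\frac19$. By (11) and (18), the angle between $\mathsf n$ and $k_*-k$ is $O(\delta)$. Thus $\mathsf n^T(k_*-k)\ge\Delta/6$.

On the other hand, $|\mu_*|\le1$ and Young's inequality give
$$\mathsf n^Tk_*\le\tfrac43|\bar\rho|\rho_*^3-\rho_*^4\le\tfrac13\bar\rho^4=\mathsf n^Tk(\bar\mu).$$
Hence $\mathsf n^T(k_*-k)\le|k(\bar\mu)-k(\mu)|=O(\delta\Delta)$. This is a contradiction when $\lambda_0$ is large. ∎

Let $\Psi$ be the GDA map on pairs $z=(\theta,\omega)$, and let $e=|\omega-\omega^*(\theta)|$. A superscript $+$ denotes a value after one step. Put
$$\mathcal R=\{(\theta,\omega):\ \|S\|\le\lambda/2,\ \|A\|\le1,\ |b_\pm|\le2r\}.$$

**Lemma 6.** *There is a constant $C_1$, depending only on $\lambda$ and $r$, with the following property. For $\alpha\le c$, the potential $\Phi=\mathcal L+C_1\alpha e^2$ satisfies*
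$$\Phi(\Psi z)\le\Phi(z)-\tfrac\alpha4(\mathcal G^2+e^2),\qquad|\Psi z-z|\le C(\mathcal G+e)\qquad(z\in\mathcal R).\tag{19}$$
*The derivative of $\Psi$ is invertible on $\mathcal R$, and orbits that start in $\mathcal I$ stay in $\mathcal R$.*

*Proof.* Let $\mathcal R'$ be the convex set defined like $\mathcal R$ but with $\|S\|\le\lambda$. By (7) and (9), $\nabla f$ is $C$-Lipschitz on $\mathcal R'$, and $\|\nabla_\theta f\|\le C$ there. No dimension factor appears, because $|MM'|\le\|M\|\,|M'|$ for matrices. By strong concavity, $\omega^*$ and $\nabla\mathcal L$ are also $C$-Lipschitz.

For small $\alpha$, one step from $\mathcal R$ stays in $\mathcal R'$. For the discriminator this follows from
$$A^+=\frac A2+\frac{I-S^+}{4\lambda},\qquad b_\pm^+=\frac{b_\pm+a}2\pm\frac{q^+(b_\pm)}{4\lambda}.$$

The descent direction differs from $\nabla\mathcal L$ by at most $Ce$. Hence
$$\mathcal L^+\le\mathcal L-\tfrac\alpha2\mathcal G^2+C\alpha e^2.$$
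The ascent step has an $\omega$-derivative with spectrum in $[\frac14,\frac34]$. Hence $e^+\le\frac34\big(e+C\alpha(\mathcal G+e)\big)$, and for small $\alpha$,
$$(e^+)^2\le\tfrac34e^2+C\alpha^2\mathcal G^2.$$
Taking $C_1$ large and then $\alpha$ small gives the decrease in (19). The step bound follows from the Lipschitz bounds. Both half-steps have invertible derivatives.

On $\mathcal I$ we have $e\le C$ and $\mathcal L\le\lambda/128+|q|^2/\lambda\le\lambda/128+1/\lambda$. So $\Phi\le\lambda/72$ for small $\alpha$. By Lemma 2, this bound on $\Phi$ implies $|S-I|\le\lambda/3$. The last claim follows by induction. ∎

### A.3 Proof of Theorem 2

Here $X$ is the mixture and $\varepsilon=0$. We first classify all stationary points, including those with singular covariance.

**Lemma 7.** *Let $\nabla\mathcal L(\theta)=0$, $\|S\|\le\lambda$ and $0<\alpha\le1$. Then one of the following holds:*

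1. *$\mathcal L(\theta)=0$;*
2. *$\theta$ is flat and $|S-I|\le1/2$;*
3. *$\det(I-\alpha N)>1$.*

*Proof.* By Lemma 2, $2\lambda N=S-I+K$, where $K$ has rank at most two and $|K|=O(\delta)$. Also $\lambda|v|=O(\lambda^{5/2}r^4)=O(\delta)$.

Let $\Pi$ be the orthogonal projector onto $\ker\Sigma$, and let $\nu=\Pi\mu$. Since $N\Lambda=0$, we have $N=\Pi N\Pi$, and so
$$2\lambda N=\nu\nu^T-\Pi+\Pi K\Pi.$$
The equation $N\mu=v$ gives $(|\nu|^2-1)\nu=O(\delta+\delta|\nu|)$. Thus $|\nu|^2$ is within $O(\delta)$ of $0$ or of $1$. In both cases $2\lambda N=-\Pi'+K'$, where $\Pi'$ is an orthogonal projector, $K'$ has rank at most three, and $|K'|=O(\delta)$.

If $\Pi'\ne0$, then $2\lambda N$ has an eigenvalue below $-1/2$. It has at most three positive eigenvalues, each of size $O(\delta)$. Therefore
$$\det(I-\alpha N)\ge(1+\alpha\delta/4)\big(1-O(\alpha\delta^2)\big)^3>1.$$

If $\Pi'=0$, then $|S-I|=O(\delta)$ and $N=v\mu^TS^{-1}$. If $v=0$, Lemma 3(b) gives alternative 1 or 2. If $v\ne0$ and $\mathcal L>0$, Lemma 5(c) gives $\det(I-\alpha N)=1-\alpha v^TS^{-1}\mu>1$. ∎

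A *flat pair* is a point $(\theta,\omega^*(\theta))$ with $\theta$ as in alternative 2. To handle these points we use the following standard result [22, §5.1].

**Reduction theorem.** *Let $\Psi$ be a smooth local diffeomorphism that fixes $z_0$, and suppose that all eigenvalues of $D\Psi(z_0)$ have modulus at most one. For every finite $j\ge2$ there is a locally invariant $C^j$ manifold $W^c$ through $z_0$. It is tangent to the spectral subspace of the eigenvalues of modulus one, and it contains all fixed points near $z_0$. There is also a $C^1$ submersion $\pi$ from a neighborhood of $z_0$ onto $W^c$ that is the identity on $W^c$ and satisfies $\pi\circ\Psi=\Psi\circ\pi$ near $z_0$.*

**Lemma 8.** *Every flat pair $z_\flat=(\theta_\flat,\omega_\flat)$ has an open neighborhood $\mathcal O$ with the following property. The points whose orbits stay in $\mathcal O$ and converge to a flat pair in $\mathcal O$ form a null set.*

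*Proof.* Constants in this proof may depend on $z_\flat$, $\alpha$ and the data.

*Step 1: coordinates.* Let $V$ and $U$ be as in Lemma 3(c). Put $\xi=\Pi_V\mu$ and $\eta=(S-S_\flat,\omega-\omega_\flat)$, where $\Pi_V$ is the orthogonal projector onto $V$. For $y\in V$ we have $y^T\mu=0$ at $\theta_\flat$. Hence the direction
$$[\,Sy,\ -\mu y^T\Lambda\,]\tag{20}$$
preserves $S$ to first order and changes $\xi$ by $\Pi_VSy$. Since $S_\flat\succ0$, the map $z\mapsto(\xi,\eta)$ is a submersion. Complete it to local coordinates $(\xi,\zeta,\eta)$ centered at $z_\flat$.

By (10), at any flat pair $\omega$ maximizes $f_0(S,\cdot)$ and $\nabla\Gamma(S)=0$. The function $\Gamma$ is strongly convex near $S_\flat$. Indeed, it is $|S-I|^2/(8\lambda)$ plus a maximum, over $|b_\pm|\le2r$, of functions whose Hessians in $S$ are bounded by an absolute constant times $r^4$. Thus all nearby flat pairs have $\xi=\eta=0$. Equation (10) also shows that
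$$\Psi z-z=O(|\xi|^3)\quad\text{when }\eta=0.\tag{21}$$

*Step 2: linearization.* By (21), $D\Psi(z_\flat)$ is the identity on $\{\eta=0\}$. It therefore induces a linear map $J$ on $\eta$.

By (10), $\mathcal L(\theta)=\Gamma(S)+O(|z-z_\flat|^4)$. Likewise, $\omega^*(\theta)$ differs from the maximizer of $f_0(S,\cdot)$ by $O(|z-z_\flat|^3)$. Hence the quadratic Taylor terms of $\Phi$ and of $\mathcal G^2+e^2$ are positive definite forms in $\eta$ alone. Expanding (19) to second order shows that $J$ strictly contracts the first form. So $J$ has spectral radius below one.

The reduction theorem now gives a $C^6$ manifold $W^c=\{\eta=h(\xi,\zeta)\}$ with $Dh(0)=0$.

*Step 3: the reduced map.* By (21), near $z_\flat$,
$$\eta^+-\eta=(J-I+o(1))\eta+O(|\xi|^3),$$
and the other coordinates move by $O(|\eta|+|\xi|^3)$. On $W^c$, invariance also gives $|\eta^+-\eta|=o(1)(|\eta|+|\xi|^3)$. Since $J-I$ is invertible, $h=O(|\xi|^3)$. Taylor's theorem then gives $Dh=O(|\xi|^2)$. Consequently, on $W^c$,
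$$\theta^+-\theta=O(|\xi|^3),\qquad S^+-S=O(|\xi|^5).$$

Let $\mathsf P_\theta$ be the orthogonal projector onto the kernel of the derivative of $\theta\mapsto S$. The last display shows that $\theta^+-\theta$ differs from its projection by $O(|\xi|^5)$. For every symmetric $N$ we have $\mathsf P_\theta(N\theta)=0$. So (9), evaluated at the current discriminator, yields
$$\theta^+-\theta=\alpha\mathsf P_\theta[v,0]+O(|\xi|^5),\qquad v=-\nabla U(\xi)+O(|\xi|^4).$$
The map on $W^c$ therefore has the form
$$\xi^+=\xi-M(\zeta)\nabla U(\xi)+O(|\xi|^4),\qquad\zeta^+=\zeta+O(|\xi|^3).\tag{22}$$
Here $M$ is the symmetric operator on $V$ defined by $y^TMy=\alpha|\mathsf P_\theta[y,0]|^2$ at $\xi=0$. It is positive definite for small $\zeta$, because $[y,0]$ has positive inner product with (20).

The remainders in (22) are $C^5$, so they may be differentiated. The Jacobian determinant of (22) is $1-\operatorname{tr}(M\nabla^2U)+O(|\xi|^3)$.

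*Step 4: an expanding measure.* Let $\mathcal E$ be the set of points of $W^c$ with $\xi\ne0$ whose orbits stay in a small neighborhood of $z_\flat$ and satisfy $\xi_t\to0$. This set is forward invariant.

Put $W_\kappa=U+\kappa|\xi|^4$. The gradient of $U$ vanishes only at zero. By homogeneity, $\nabla W_\kappa^TM\nabla U\ge c|\xi|^6$ for small $\kappa>0$. Along an orbit in $\mathcal E$, the function $W_\kappa$ therefore decreases strictly to zero. Thus $W_\kappa>0$ on $\mathcal E$. If $\dim V=1$, then $U=-x^4$, and $\mathcal E$ is empty once $\kappa$ is small.

Suppose that $\dim V=2$. For $U=y^4-x^4$, direct calculation gives
$$\tfrac34\nabla U\nabla U^T-U\nabla^2U=12x^2y^2\begin{pmatrix}y^2&-xy\\-xy&x^2\end{pmatrix}\succeq0.$$
This inequality is preserved by linear changes of coordinates. Take its trace against $M$ and add $\frac18\nabla U^TM\nabla U$. By homogeneity and continuity, for small $\kappa$ the function $W=W_{2\kappa}$ satisfies
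$$\tfrac78\nabla W^TM\nabla U-W\operatorname{tr}(M\nabla^2U)\ge c|\xi|^6.$$
On $\mathcal E$ we have $\kappa|\xi|^4\le W\le C|\xi|^4$. Give $\mathcal E$ the measure $\mathfrak m=W^{-7/8}\,d\xi\,d\zeta$. If the neighborhood is small, the map (22) multiplies this measure locally by
$$1+\frac78\,\frac{\nabla W^TM\nabla U}W-\operatorname{tr}(M\nabla^2U)+O(|\xi|^3)\ge1.$$

For an integer $j$, let $\mathcal B_j$ consist of the points of $\mathcal E$ with $|\xi_0|^{-2}\le j$ and $|\xi_t|^{-2}>j$ for all $t\ge1$. The map is injective, so the forward images of $\mathcal B_j$ are pairwise disjoint. By (22), $|\xi|^{-2}$ grows by at most $C$ in each step. The first $t$ images thus lie in $\mathcal E\cap\{|\xi|\ge(j+Ct)^{-1/2}\}$. In polar coordinates,
$$t\,\mathfrak m(\mathcal B_j)\le C\int_{(j+Ct)^{-1/2}}^\infty s^{-7/2}\,s\,ds\le C(j+Ct)^{3/4}.$$
Letting $t\to\infty$ shows that $\mathcal B_j$ is null. Every orbit in $\mathcal E$ meets some $\mathcal B_j$, so $\mathcal E$ is null.

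For small $\mathcal O$, the set in the lemma is contained in $\pi^{-1}(\mathcal E\cup\{\xi=0\})$. This set is null because $\pi$ is a submersion. ∎

We now prove the theorem. Discard the null set on which $\det\Lambda_0=0$. By Lemma 6, the orbit is bounded and $\mathcal G_t,e_t\to0$. Every accumulation point therefore consists of a stationary generator and its optimal discriminator.

*Some accumulation point satisfies alternative 1 or 2 of Lemma 7.* By (9), $\Lambda_{t+1}=(I-\alpha N_t')\Lambda_t$, where $N_t'$ is evaluated at $(\theta_t,\omega_t)$. Each factor is invertible. If all accumulation points satisfied alternative 3, compactness would give $\liminf_t\det(I-\alpha N'_t)>1$. Then $|\det\Lambda_t|\to\infty$, contradicting boundedness.

*Almost no orbit accumulates at a flat pair.* Suppose that an orbit accumulates at a flat pair $z_\flat$. The function $F$ is analytic on $\{s>m^2\}$. At $z_\flat$, both $b_\pm^T\Sigma b_\pm$ and $b_\pm^T\Sigma_*b_\pm$ are positive, so $\mathcal L$ is analytic near $\theta_\flat$. The Łojasiewicz inequality gives $|\mathcal L-\mathcal L(\theta_\flat)|^{1-\vartheta}\le C'\mathcal G$ nearby, for some $\vartheta\in(0,\frac12]$ and some $C'$.

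The numbers $\varphi_t=\Phi(z_t)-\mathcal L(\theta_\flat)$ decrease to zero. While $z_t$ is near $z_\flat$, we have $\varphi_t^{1-\vartheta}\le C''(\mathcal G_t+e_t)$. Concavity of $\varphi\mapsto\varphi^\vartheta$ and (19) then give
$$|z_{t+1}-z_t|\le C'''(\varphi_t^\vartheta-\varphi_{t+1}^\vartheta).$$
Start from a time at which $z_t$ is close to $z_\flat$ and $\varphi_t$ is small. Summing this bound shows that the orbit stays nearby and converges to $z_\flat$.

Cover the flat pairs by countably many neighborhoods from Lemma 8. The orbit eventually lies in one of the corresponding null sets. Each $\Psi^t$ is a local diffeomorphism on $\mathcal I$, so the initial points of such orbits form a null set.

*Linear convergence.* Almost every orbit therefore accumulates at a zero of $\mathcal L$, and so $\Phi(z_t)\to0$. By (14), $S_t\to I$ and $\min_\pm|\mu_t\mp\mu_*|\to0$. Hence
$$1-\mu_t^TS_t^{-1}\mu_t\to1-|\mu_*|^2>0.$$
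Also $\mathcal L_\flat>0$ by Theorem 1. For large $t$, parts (a) and (b) of Lemma 5 bound $|v_t|$, then $|w_t|$, and then $\sqrt{\mathcal L(\theta_t)}$ by a fixed multiple of $\mathcal G_t$. By (19), $\Phi(z_t)$ eventually decreases geometrically. The step lengths are at most a fixed multiple of $\sqrt{\Phi(z_t)}$, so $z_t$ converges linearly. ∎

### A.4 Proof of Theorem 3

We work in the general setting of Appendix A.2. Put $B_t=\log(1+\mu_t^T\Sigma_t^{-1}\mu_t)\ge0$. We prove that
$$\mathcal L(\theta_t)\le2\varepsilon^2+\frac Cg\Big(\frac1{\sqrt{\alpha t}}+\frac{B_0}{\alpha t}\Big).\tag{23}$$
The two bounds in the theorem follow from (23) and (14) with $\varepsilon=0$.

Since $f(\theta_0,\omega_a)=0$, strong concavity gives $e_0^2\le4\mathcal L(\theta_0)/\lambda$. By the choice of $\alpha$, $\Phi(z_0)\le\mathcal L_\flat-g/2$. Moreover, $\mathcal L_\flat\le\Gamma(I)=O(r^2/\lambda)$ by (12). Lemmas 2 and 6 therefore give, at all times,
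$$\mathcal L\le\mathcal L_\flat-g/2,\qquad|S-I|=O(r).$$

*One step of $B$.* Let $N',v'$ be evaluated at the current discriminator, and put $\tilde v=(I-\alpha N')^{-1}v'$. By (9),
$$(\Lambda^+)^{-1}\mu^+=\Lambda^{-1}(\mu+\alpha\tilde v).$$
From $S=\Sigma+\mu\mu^T$ we have $\Sigma^{-1}\mu=\exp(B)\,S^{-1}\mu$ and $\Sigma^{-1}\preceq\exp(B)\,S^{-1}$. Also $|\tilde v-v|\le C(e+\alpha|v|)$ and $|\tilde v|\le C$. Hence
$$B^+-B\le2\alpha\tilde v^TS^{-1}\mu+\alpha^2\tilde v^TS^{-1}\tilde v\le2\alpha v^TS^{-1}\mu+C\alpha(e+\alpha|v|).\tag{24}$$

*Summation.* Fix $t$ and define $\sigma\ge0$ by $\Phi(z_t)=2\sigma^2$. If $\sigma\le\varepsilon$, then (23) holds. Otherwise $\varepsilon<\sigma\le1$, and we claim that for every $j<t$,
$$B_{j+1}-B_j\le\alpha\Big(-cg\sigma+\frac C\sigma(\mathcal G_j+e_j)\Big).\tag{25}$$

If $\mathcal L(\theta_j)<\sigma^2$, then $\Phi(z_j)\ge2\sigma^2$ forces $e_j\ge c\sigma$. In this case (25) follows from the bound $B_{j+1}-B_j\le C\alpha$.

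If $\mathcal L(\theta_j)\ge\sigma^2$, then Lemma 5(c) gives $v^TS^{-1}\mu\le-|v|/2$ or $|v|\le\mathcal G_j/\sigma$. In both cases, for small $\alpha$, (24) gives
$$B_{j+1}-B_j\le\alpha\big(-|v|/2+C(\mathcal G_j+e_j)/\sigma\big).$$
Parts (a) and (b) of Lemma 5 give $|v|\ge cg\sigma-C\mathcal G_j$, which proves (25).

By (19) and the Cauchy–Schwarz inequality, $\sum_{j<t}\alpha(\mathcal G_j+e_j)\le C\sqrt{\alpha t}$. Summing (25) and using $B_t\ge0$ yields
$$cg\sigma\alpha t\le B_0+C\sqrt{\alpha t}/\sigma.$$
Since $\sigma\le1$, this proves (23).

*The initialization.* Suppose that $k_*\neq0$ and $\varepsilon\le r^3|k_*|$. Equation (13) at $(\mu,S)=(0,I)$ gives $p=k_*+O(\delta|k_*|)$.

Any $S$ with $\Gamma(S)\le\Gamma(I)$ has $|S-I|=O(r^3|p|)$. For such $S$, (13) gives $q=\frac23r^3(p+O(\delta|p|))$. By (12),
$$2\lambda\mathcal L_\flat=\tfrac49r^6|p|^2(1+O(\delta)).$$

Put $\ell=1+u^Tp/|p|$. Since $u^Tk_*\ge0$, we have $1-O(\delta)\le\ell\le2$. For the point (5),
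$$k(\mu_0)=\frac{|p|\ell^3}{256}\Big(u+\frac p{|p|}\Big),\qquad|k(\mu_0)-p|^2=|p|^2\Big(1-\frac{\ell^4}{128}\Big(1-\frac{\ell^3}{256}\Big)\Big)\le\frac{199}{200}|p|^2.$$
Since $S_0=I$, equations (12) and (13) give $\mathcal L(\theta_0)\le(\frac{199}{200}+O(\delta))\mathcal L_\flat$. Thus
$$g\ge\mathcal L_\flat/400\ge c|k_*|^2\ge c\rho_*^8.$$
Finally, $|\mu_0|\le|p|^{1/4}/2\le0.6$. So $\Sigma_0\succ0$ and $\mu_0^T\Sigma_0^{-1}\mu_0\le1$. ∎

### A.5 Proof of Theorem 4

Replacing $(X,u_0)$ by $(MX,M^{-T}u_0)$, with $M$ invertible, changes the whitened sample and the anchor by the same orthogonal map. The sequence $(\mu_t,\Sigma_t)$ is equivariant under such maps. We may therefore assume that $S_*=I$ and $|u_0|=1$.

The vectors $X$ and $X\tanh(ru_0^TX)$ then have sub-Gaussian norm $O(1)$. For a vector with this property, the empirical mean and the empirical second moment are within $O(\epsilon_n)$ of their expectations, in Euclidean and operator norm respectively. Each bound holds with probability at least $1-\beta/2$ when $\epsilon_n\le1$ [23, Chapters 4 and 6]. Let $\widehat T$ be the empirical version of $T_X$. With probability at least $1-\beta$,
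$$\|\widehat S-I\|+|\widehat T(ru_0)-T_*(ru_0)|=O(\epsilon_n).$$

The whitened sample has second moment exactly $I$. Its $T$-map at $a$ equals $\widehat S^{-1/2}\widehat T(\widehat S^{-1/2}a)$. Both $a$ and $\widehat S^{-1/2}a$ equal $ru_0+O(r\epsilon_n)$, and both $\widehat T$ and $T_*$ are $2$-Lipschitz. So the whitened sample satisfies the assumptions of Appendix A.2 with the true $\mu_*$ and $\varepsilon\le C\epsilon_n$.

Moreover, $\rho_*=\rho+O(\epsilon_n)\ge\rho/2$. The assumption $\epsilon_n\le c\rho^4$ ensures that $\varepsilon\le r^3|k_*|$. By Appendix A.4, a constant step size is admissible, $g\ge c\rho^8$, and $B_0\le\log2$.

For $t\ge C\rho^{-16}\epsilon_n^{-4}$, inequality (23) gives $\mathcal L(\theta_t)\le C\epsilon_n^2$ for the empirical objective. By (14),
$$|S_t-I|+\Delta\le C\epsilon_n\le\rho_*^4/2.$$
In the second bound of (14), use $|\mu_t|\le|\mu_*|+\min_\pm|\mu_t\mp\mu_*|$ and absorb the last term. This gives
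$$\min_\pm|\mu_t\mp\mu_*|\le4|\mu_*|\Delta/\rho_*^4\le C|\mu_*|\epsilon_n/\rho^4.$$
Since $|\mu_*|\ge\rho^4$, the same bound holds for the error of $\Sigma_t=S_t-\mu_t\mu_t^T$. Undoing the whitening adds $O(\epsilon_n)$ to each error, which is again within the stated bound. ∎
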